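# Freezing and thermalization in the Sherrington–Kirkpatrick model with a transverse random energy field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiraishi computed the free energy of the Sherrington–Kirkpatrick (SK) model in a transverse random energy field and left its dynamics open. We prove that this model has a sharp dynamical transition. Start from a configuration drawn from the classical Gibbs measure, and let $S$ be the larger of the SK and random-energy entropy densities at its energy. If $S<\frac12\ln2$, the configuration is frozen for all times, up to a global spin flip. If $S>\frac12\ln 2$ and the two entropies differ, it decays at time $2^Ne^{-NS+o(N)}$. If moreover the SK entropy is the larger one, then on this time scale observables diagonal in the $z$ basis relax exponentially to their microcanonical values, at the golden-rule rate, and most eigenstates within the line width are thermal for each such observable. In the SK region of the phase diagram the threshold is independent of the field strength and lies inside the spin-glass phase. The results extend to all classical Hamiltonians and initial configurations obeying two counting conditions, after a subextensive random two-body term is added.

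---

*Introduction.*—The free energy of a quantum spin glass does not tell us whether the isolated system reaches equilibrium. Mean-field spin glasses are expected to have a many-body mobility edge at which the free energy shows no anomaly [1]. For the random energy model (REM) in a uniform transverse field, this picture has been developed by numerical and heuristic methods [1,2]. Manai and Warzel proved localization near the edge of the spectrum, and weaker eigenfunction bounds further inside [3].

More is known when the perturbation is a full random matrix. The Rosenzweig–Porter model has a localization threshold given by counting resonances [4], and its eigenvectors are understood rigorously [5,6]. Dabelow and Reimann predicted exponential relaxation under weak random perturbations [7], which has been proved for Wigner matrices [8]. Random perturbations of the whole Hilbert space also make degenerate systems such as the Ising model thermalize [9]. These perturbations have about $4^N$ free parameters and no spin-glass phase of their own.

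Shiraishi [10] instead added to the SK model a REM that is diagonal in the $x$ basis. Building on [11], he showed that the free energy is the maximum of the two classical free energies, also for general classical spin systems. In one region of the phase diagram, therefore, the quantum term is invisible in the free energy. He asked what it does to the dynamics.

In this paper we locate the transition between frozen and decaying configurations. It occurs where the entropy is half of its maximal value. Away from the line on which the two classical entropies coincide, we find the exponent of the lifetime. Where the SK entropy dominates, we also derive the relaxation law on this time scale, with its exact rate, and weak eigenstate thermalization for $z$-diagonal observables. We know of no earlier rigorous location of such a transition in a quantum SK model.

Random matrix theorems do not apply here. The transverse term has only $2^N$ random parameters and an extensive norm, the classical term has only $O(N^2)$ parameters, and the levels are shifted by amounts exponentially larger than their widths. We remove the states far from the energy shell by a Schur complement, in the spirit of [3]. To control fluctuations we combine the Gaussian Poincaré inequality with $\ell^p\to\ell^q$ resolvent bounds, an idea of Black, Drogin and Hernández [12]. The dispersive estimates that they use are replaced by an average over two-body couplings.

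*Dynamical transition in the quantum spin-glass model.*—Let $|\tau\rangle$ and $|\xi\rangle$, with $\tau,\xi\in\{\pm1\}^N$, be the product bases along $z$ and $x$. The model of [10] is

$$H=H^z_{\rm cl}+\Gamma R^x,\qquad R^x=\sum_\xi E_\xi|\xi\rangle\langle\xi|, \tag{1}$$

where the $E_\xi$ are independent $\mathcal N(0,N)$ variables, and $H_{\rm cl}(\tau)=N^{-1/2}\sum_{i<j}J^{\rm SK}_{ij}\tau_i\tau_j$ has independent standard Gaussian couplings.

The limit $\varphi(\beta)=\lim N^{-1}\ln\sum_\tau e^{-\beta H_{\rm cl}(\tau)}$ is given by the Parisi formula and is differentiable [13]. The energy density is $u=-\varphi'(\beta)<0$ and the entropy density is $s=\varphi(\beta)+\beta u$. Put

$$s_R=\ln2-\frac{u^2}{2\Gamma^2},\qquad S=\max(s,s_R). \tag{2}$$

When nonnegative, $s_R$ is the entropy density of $\Gamma R^x$ at energy density $u$.

For an initial configuration $\sigma$, write $|\sigma_t\rangle=e^{-iHt}|\sigma\rangle$ and $p(t)=|\langle\sigma|\sigma_t\rangle|^2$. Let $\mu$ be the spectral measure of $H$ in $|\sigma\rangle$, and $\bar E$ a median of $\mu$. Define the classical energy shell and the golden-rule rate by

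$$\mathcal M=\{\tau:|H_{\rm cl}(\tau)-H_{\rm cl}(\sigma)|\le1/N\},\qquad \gamma=\pi\Gamma^2N^2\,2^{-N}|\mathcal M| .$$

The uniform average over $\mathcal M$ is denoted by $\langle\cdot\rangle_{\mathcal M}$.

**Theorem 1.** *Fix $\beta,\Gamma>0$, and draw $\sigma$ from the Gibbs measure of the classical SK model at inverse temperature $\beta$, independently of $R^x$. The following limits hold in probability as $N\to\infty$.*

*(i) If $S<\frac12\ln2$, then*
$$\inf_{t\in\mathbb R}\big(|\langle\sigma|\sigma_t\rangle|^2+|\langle-\sigma|\sigma_t\rangle|^2\big)\to1 .$$

*(ii) Suppose $S>\frac12\ln2$ and $s\ne s_R$. For $\varepsilon>0$ put $t_\pm=e^{N(\ln2-S\pm\varepsilon)}$. Then*
$$\inf_{|t|\le t_-}p(t)\to1,\qquad \sup_{t\ge t_+}\frac1t\int_0^tp(t')\,dt'\to0 .$$

*(iii) Suppose $s>\max(s_R,\frac12\ln2)$. Then $N^{-1}\ln\gamma\to s-\ln 2$, and the law of $(E-\bar E)/\gamma$ under $\mu$ tends to the Cauchy law of half-width $1/2$. For every fixed $K>0$ and every deterministic sequence of $z$-diagonal observables with $\|O\|\le1$,*
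$$\sup_{0\le t\le K/\gamma}\Big|\langle\sigma_t|O|\sigma_t\rangle-e^{-\gamma t}O(\sigma)-(1-e^{-\gamma t})\langle O\rangle_{\mathcal M}\Big|\to0. \tag{3}$$
*There are $e^{N(2s-\ln2)+o(N)}$ eigenstates $\psi_n$ of $H$ with $|E_n-\bar E|\le K\gamma$, and the average of $(\langle\psi_n|O|\psi_n\rangle-\langle O\rangle_{\mathcal M})^2$ over them tends to zero.*

The SK region of [10] is where $\varphi(\beta)$ exceeds $\max\{s_R(u')-\beta u':s_R(u')\ge0\}$. There $s>s_R$, so the criterion compares $s(\beta)$ with $\frac12\ln2$ and does not involve $\Gamma$.

The function $s(\beta)$ is continuous and nonincreasing. At the glass transition, $s(1)=\ln2-\frac14>\frac12\ln2$. A first-moment bound gives $s\le\ln2-u^2$, and the ground-state energy density is at most $-2/\pi$ [14], so $s<\frac12\ln2$ for large $\beta$. Hence the dynamical transition lies strictly inside the spin-glass phase.

*Extension to general spin systems.*—The proof needs only a small part of the SK disorder. Let $n_\tau=\binom N2^{-1/2}(\tau_i\tau_j)_{i<j}$, a unit vector, and consider

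$$H_{\rm cl}(\tau)=h(\tau)+J\cdot n_\tau, \tag{4}$$

where $h$ is deterministic and $J$ is a standard Gaussian vector independent of $R^x$. The random term has norm $O(\sqrt N)$ with high probability, so it does not affect the free energy density. We assume the following about the sequences $h$ and $\sigma$, with a constant $C_0$.

(A1) $\max|h|\le C_0N$, and for every $\varepsilon>0$ the fraction of $\tau$ with $|h(\tau)|>\varepsilon N$ is exponentially small.

(A2) $h(\sigma)/N\to u<0$, the number $\Omega=\#\{\tau:|h(\tau)-h(\sigma)|\le1\}$ is $e^{Ns+o(N)}$, and $\#\{\tau:h(\tau)\le h(\sigma)+r\}\le C_0e^{C_0r}\Omega$ for all $r\ge0$.

**Theorem 2.** *Let $h$ and $\sigma$ be deterministic and satisfy (A1) and (A2). For every $\Gamma>0$, statements (i)–(iii) hold for the Hamiltonian given by (1) and (4), with $s_R$ and $S$ defined by (2).*

Condition (A2) involves $\sigma$ only through its energy, so the initial state may be far from equilibrium. For the open Ising chain, binomial counting verifies both conditions for every $\sigma$ with $-1<u<0$.

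*Proof of Theorem 2: dressed configurations.*—Write $A=H^z_{\rm cl}$ and $V=\Gamma R^x$, with eigenvalues $a_\tau$ and $v_\xi$. Put

$$D=2^N,\qquad\lambda^2=\Gamma^2N,\qquad\rho=\Omega/D,\qquad\rho_R=e^{Ns_R}/D .$$

Both $\rho$ and $\rho_R$ are exponentially small. Both bases are real, so transposition is unambiguous.

Fix $\delta>0$ sufficiently small in terms of the parameters of the theorem. We write $X\prec Y$ if $X\le e^{C'\delta N}Y$ for large $N$, with $C'$ independent of $\delta$. Other constants $c,C$ may depend on $\delta$. "Overwhelmingly" means with probability at least $1-e^{-cN^2}$, and "w.h.p." means with probability tending to one. The symbol $\mathbb E$ averages over the transverse field only.

Call $\tau,\tau'$ *near* if $|\tau\cdot\tau'|>(1-\kappa)N$, and *far* otherwise. We choose $\kappa>0$ so that each configuration is near at most $e^{\delta N}$ configurations. Far configurations satisfy $n_\tau\cdot n_{\tau'}\le1-\kappa$. Let $\mathcal B$ be the set of configurations near $\sigma$, and let $\mathcal P=\{h\le(u+\delta)N\}\cup\mathcal B$. The corresponding projections are $B$ and $P$. By (A2), $|\mathcal P|\prec\Omega$.

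Call $\xi$ *deep* if $|v_\xi|>(|u|-\delta)N$. This has probability $q\prec\rho_R$. Let $Q$ be the set of deep sites. Replace each deep value by an independent sample conditioned not to be deep, and call the result $V^\circ$. It is independent of $Q$ and of the deep values. Put $H^\circ=A+V^\circ$, $G=(H-z)^{-1}$ and $G^\circ=(H^\circ-z)^{-1}$, and define

$$R=[P^\perp(H^\circ-z)P^\perp]^{-1},\qquad\Phi=P-RV^\circ P,\qquad T=PV^\circ\Phi .$$

Inverses of compressions are extended by zero. The Schur complement formula gives

$$(H^\circ-z)\Phi=(A-z)P+T=:\mathcal G^{-1},\qquad G^\circ=R+\Phi\mathcal G\Phi^{\mathsf T}. \tag{5}$$

Let $\mathcal K=\{J:\max_\tau|J\cdot n_\tau|\le2\sqrt N\}$. This set is convex and contains $J$ w.h.p. Let $\mathcal X$ be the set of $x=(E,J)$ with $|E-uN|\le\delta N/8$ and $J\in\mathcal K$, with distance $|E-E'|+|J-J'|$.

All lemmas are proved in the End Matter. There we also modify $V^\circ$ on an event of probability at most $\exp(-e^{cN})$, so that part (a) of the next lemma holds surely.

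**Lemma 3.** *Let $A-z$ be any complex diagonal matrix within distance $\delta N/4$ of $h-uN$.*

*(a) The compression of $h+V^\circ$ to the range of $P^\perp$ is at least $(u+\delta/2)N$. Moreover $\|R\|\le C/N$, $\|\Phi-P\|\le C/\sqrt N$ and $\|T\|\le C\sqrt N$. The matrix $T$ is analytic in $A-z$, with derivative of norm at most $C/N$.*

*(b) $\bar T=\mathbb ET$ is diagonal. For $z=E$ and $(E,J)\in\mathcal X$, we have $\bar T_\tau=\lambda^2/E+o(1)$, uniformly in $\tau\in\mathcal P$ and $(E,J)$.*

*(c) Overwhelmingly, all $\langle\xi|\Phi|\tau\rangle$ and all $z$-basis entries of $\Phi-P$ and $T-\bar T$ have modulus at most $e^{\delta N}D^{-1/2}$. For each deterministic diagonal $W\ge0$, overwhelmingly*
$$\|W^{1/2}(T-\bar T)W^{1/2}\|\le e^{\delta N}(\|W\|\operatorname{Tr}W/D)^{1/2}.$$

By (a) and the min-max principle,

$$H\text{ and its compressions have at most }|\mathcal P|+|Q|\text{ eigenvalues below }(u+\delta/3)N. \tag{6}$$

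For $\tau\in\mathcal P$ define $d_\tau(x)=a_\tau+\bar T_\tau-E$ and $w_\tau=|d_\tau-i\eta|^{-1}$. Put

$$\alpha(x,\eta)=\frac1{D\eta}\sum_\tau w_\tau,\qquad\Lambda(x,\eta)=\frac1{D^3\eta^2}\sum_{\tau_1\tau_2\tau_3\tau_4=1}w_{\tau_1}w_{\tau_2}w_{\tau_3}w_{\tau_4},$$

where all sums run over $\mathcal P$ and configurations are multiplied sitewise. If $\alpha\le e^{-4\delta N}$ and $\eta\le1$, then Lemma 3 with $W=w$ and a Neumann series give, overwhelmingly,

$$\mathcal G(E+i\eta)=(d-i\eta)^{-1}+w^{1/2}\,O(1/N)\,w^{1/2}. \tag{7}$$

The next lemma says that deep sites are irrelevant at times much shorter than $1/q$.

**Lemma 4.** *If $\eta=|\operatorname{Im}z|\in[e^{-N},1]$ and $N^3q\le\eta$, then*
$$\eta^2\,\mathbb E\|(G-G^\circ)\sigma\|^2\le\frac{CN^3q}\eta,\qquad\mathbb E\|G-G^\circ\|_{\rm HS}^2\le\frac{CN^3q}{\eta}\,\mathbb E\|G^\circ\|^2_{\rm HS}.$$

Call a family $y_\tau(J)=a_\tau-a_\sigma+r_\tau(J)$, $\tau\in\mathcal P$, *$\epsilon$-perturbed* if each $r_\tau$ is bounded by $\epsilon$ and is $\epsilon$-Lipschitz. Functions $r_\tau$ given on $\mathcal K$ are extended by the nearest-point projection onto $\mathcal K$.

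**Lemma 5.** *Define $w,\alpha,\Lambda$ using an $o(1)$-perturbed family in place of $d$, and let $e^{-N}\le\eta\le1$. Then w.h.p. in $J$,*
$$\alpha\prec\frac\rho\eta+\frac1{D\eta^2},\qquad\Lambda\prec\frac{\rho^3}{\eta^2}+\frac{\alpha^2}{D\eta^2}+\frac1{(D\eta^2)^3}.$$
*Also $\mathbb E_J\sum_\tau w_\tau^2\le C\Omega/\eta+|\mathcal P|+e^{\delta N}/\eta^2$.*

By Lemma 3(a) and the contraction principle, the equation $d_\sigma(E,J)=0$ has a unique solution $E_*(J)$. The family $d_\tau(E_*(J),J)$ is $o(1)$-perturbed, with $r_\tau=\bar T_\tau-\bar T_\sigma$.

*Proof of Theorem 2: frozen phase.*—Put $n_*=e^{NS}$. Then $n_*^2/D$ is exponentially small, and $|\mathcal P|+|Q|\prec n_*$ w.h.p.

Write $J=J^\perp+jn_\sigma$, where $j$ is a standard Gaussian variable, and fix $J^\perp$ with $\max_\tau|J^\perp\cdot n_\tau|\le3\sqrt N$. The contraction defining $E_*$ also works for complex $|j|\le j_0:=\sqrt N$. It gives an analytic function with $dE_*/dj=1+O(1/N)$. Evaluate $\Phi,T,d$ at $z=E_*$, and set

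$$Y=(H-E_*)\Phi B-dB=(T-\bar T)B+(V-V^\circ)\Phi B,\qquad H'=B^\perp(H-E_*)B^\perp .$$

By Lemma 3(c), for each $j$,

$$\mathbb E\|Y\|_{\rm HS}^2\prec n_*/D,\qquad\mathbb E\|Y^{\mathsf T}\Phi B\|\prec D^{-1/2}. \tag{8}$$

For real $j$ we have $dH'/dj\le-\kappa/2$, because every configuration outside $\mathcal B$ is far from $\sigma$. By (6), the set of $j$ for which $H'$ has an eigenvalue in $[-\epsilon,\epsilon]$ has length at most $C\epsilon(|\mathcal P|+|Q|)$ when $\epsilon\le1$. Hence $\|H'^{-1}\|\prec n_*$ w.h.p.

Next we use a form of spectral averaging. If $\operatorname{Im}j>0$, then $\operatorname{Im}H'\le-\frac\kappa2\operatorname{Im}j$. For $\eta>0$, the function $f(j)=\operatorname{Tr}Y^{\mathsf T}(H'-i\eta)^{-1}Y$ is therefore analytic in the upper half-disc, with $|f|\le C\|Y\|_{\rm HS}^2/\operatorname{Im}j$. On the diameter, $\operatorname{Im}f\ge0$. Move the integral of $(j_0^2-j^2)f(j)$ from the diameter to the semicircle, where $|j_0^2-j^2|=2j_0\operatorname{Im}j$. By (8),

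$$\mathbb E\int_{-j_0/2}^{j_0/2}\operatorname{Tr}\Big[Y^{\mathsf T}\frac{\eta}{H'^2+\eta^2}Y\Big]dj\prec\frac{n_*}D .$$

Sum this over the $O(N)$ dyadic values $\eta\in[D^{-1},N^2]$. We obtain w.h.p. $\operatorname{Tr}Y^{\mathsf T}|H'|^{-1}Y\prec n_*/D$, and consequently $\|H'^{-1}Y\|^2\prec n_*^2/D$.

The map $\Phi'=\Phi B-H'^{-1}Y$ satisfies $B\Phi'=B$, $\|\Phi'-B\|=o(1)$ and $B^\perp(H-E_*)\Phi'=0$. Thus $M=(H-E_*)\Phi'$ acts on the range of $B$. Multiplying it on the left by $B\Phi^{\mathsf T}$ gives

$$M=dB+Y^{\mathsf T}\Phi B-Y^{\mathsf T}H'^{-1}Y,\qquad\|M-dB\|\prec D^{-1/2}.$$

For $\tau\in\mathcal B\setminus\{\pm\sigma\}$, choose a bond with $\tau_i\tau_k\neq\sigma_i\sigma_k$. By Lemma 3(a), $d_\tau(E_*(J),J)$ is monotone in $J_{ik}$ on $\mathcal K$, with slope at least $1/N$ in modulus. A union bound shows that w.h.p. $|d_\tau|\ge e^{-2\delta N}$ for all these $\tau$.

Let $\epsilon=n_*^{-1/2}D^{-1/4}$, and let $\mathcal V$ be the spectral subspace $|H-E_*|\le\epsilon$. Since $d_\sigma=0$, we have $\|(H-E_*)\Phi'\sigma\|=o(\epsilon)$. So $\sigma$ is within $o(1)$ of $\mathcal V$.

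Conversely, let $\psi\in\mathcal V$ be a unit vector. Then $\psi-\Phi'B\psi=H'^{-1}(H-E_*)\psi$ has norm $\prec n_*\epsilon$, so $\|B^\perp\psi\|=o(1)$. Also $M^{\mathsf T}\psi=\Phi'^{\mathsf T}(H-E_*)\psi$, so $\|dB\psi\|\le3\epsilon$. Hence $\psi$ is within $o(1)$ of the span of $|\pm\sigma\rangle$, uniformly in $\psi$. Since $\mathcal V$ is invariant under the dynamics, (i) follows.

*Proof of Theorem 2: thermalization.*—Assume $s>\max(s_R,\frac12\ln2)$. Put $\gamma_0=\lambda^2\rho$ and $\vartheta=(\rho+1/(D\rho^2))^{1/2}$. The latter is exponentially small, at a rate independent of $\delta$. Define

$$g_\tau=\mathbb EG^\circ_{\tau\tau}=\frac1{a_\tau-z-\Sigma_\tau},\qquad m=\frac1D\sum_\tau g_\tau,\qquad\theta=\frac{\lambda^2}D\,\mathbb E\|G^\circ\|_{\rm HS}^2 .$$

We need two further lemmas. The first sums the ladder diagrams. The second shows that perturbed levels are evenly spread on the scale $\gamma_0$.

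**Lemma 6.** *Consider $z=E\pm i\eta$ with $(E,J)\in\mathcal X$, $\rho\le\eta\le\rho^{1/3}$, $\alpha\prec1$ and $\Lambda\prec\vartheta$. There is a constant $\theta_*>0$ such that the following hold whenever $\theta\le\theta_*$.*

*(a) The derivative of $\Sigma_\tau$ with respect to $A-z$ has norm at most $C\theta$, and*
$$\frac{\lambda^2}D\sum_{\tau\notin\mathcal P}\mathbb E\|G^\circ\tau\|^2\le\frac CN,\qquad\theta\le\frac CN+\frac{C\lambda^2}D\sum_{\tau\in\mathcal P}|g_\tau|^2. \tag{9}$$

*(b) Let primes refer to a second such point $z'$ with the same $J$, and let $O$ be bounded and $z$-diagonal. Put $b^O=\lambda^2D^{-1}\mathbb E\operatorname{Tr}G^\circ OG^{\circ\prime}$ and $b_0^O=\lambda^2D^{-1}\sum_\tau O(\tau)g_\tau g'_\tau$. Then, for every $\tau$,*
$$\mathbb E(G^\circ OG^{\circ\prime})_{\tau\tau}=g_\tau g_\tau'\big[O(\tau)+b^O+O(N^{-1/2})\big],\qquad b^O=\frac{b_0^O}{1-b_0^1}+O(N^{-1/2}). \tag{10}$$

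*(c) The variances of $\eta G^\circ_{\sigma\sigma}$, $\eta\eta'(G^\circ OG^{\circ\prime})_{\sigma\sigma}$ and $\lambda^2D^{-1}\|G^\circ\|^2_{\rm HS}$ tend to zero.*

**Lemma 7.** *Let $y_\tau$ be $\epsilon$-perturbed, where $1/N\le\epsilon\to0$. For bounded deterministic $O$, put*
$$\nu^O=\frac1{\Omega\gamma_0}\sum_{\tau\in\mathcal P}O(\tau)\,\delta_{y_\tau/\gamma_0},\qquad\ell^O=\frac N{2\Omega}\sum_{\tau\in\mathcal M}O(\tau),$$
*and write $\nu,\ell$ when $O=1$. If $f$ is deterministic and $|f(y)|\le N/(1+y^2)$, then*
$$\mathbb E_J\,1_{\mathcal K}\Big|\int f\,d\nu^O-\ell^O\!\int f\,dy\Big|\le C\epsilon^{1/2}\|f\|_1+o(1).$$
*The variables $\ell$ and $1/\ell$ are bounded in probability.*

Since $\gamma=2\pi\ell\gamma_0$, the claim $N^{-1}\ln\gamma\to s-\ln2$ follows.

The two lemmas cannot be combined directly. We need regular self-energies to bound $\theta$, and a bound on $\theta$ to get regular self-energies. We break this circle by letting $\eta$ depend on $(E,J)$.

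Let $L\to\infty$ so slowly that $L\le\ln N$ and the error in Lemma 3(b) is at most $L^{-1/2}$. Put $\eta_0=L\gamma_0$ and $\eta_2=\rho^{1/3}$. Call $(x,\eta)\in\mathcal X\times[\eta_0,\eta_2]$ *admissible* if

$$\alpha\le e^{C_1\delta N},\qquad\Lambda\le\vartheta,\qquad\theta\le L^{-1/2}, \tag{11}$$

where $C_1$ exceeds the constant implicit in the first bound of Lemma 5.

Every $(x,\eta_2)$ is admissible. For $\alpha$ and $\Lambda$ use $w_\tau\le1/\eta_2$. For $\theta$ use $G^\circ=R+\Phi PG^\circ$ and $\|PG^\circ\|^2_{\rm HS}\le|\mathcal P|/\eta_2^2$. Define the 1-Lipschitz function

$$\tilde\eta(x)=\min\{\eta'+|x-x'|:(x',\eta')\text{ admissible}\}\in[\eta_0,\eta_2].$$

The quantities $\alpha,\Lambda,\theta$ decrease in $\eta$, and they change by bounded factors when $x$ moves by at most $\eta$. So (11) holds up to constant factors for all $\eta\in[\tilde\eta(x),\eta_2]$. By Lemma 6(a), $\tilde\Sigma_\tau(x)=\operatorname{Re}\Sigma_\tau(E+i\tilde\eta(x))$ is $CL^{-1/2}$-Lipschitz on all of $\mathcal X$.

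At $\eta_2$, Lemma 3 with $W=P$ gives $\|\mathcal G^{-1}-d+i\eta_2\|\le C\eta_2/N$ overwhelmingly. Hence $1/g_\tau=d_\tau-i\eta_2+O(\eta_2/N)$ for $\tau\in\mathcal P$. Integrating Lemma 6(a) down to $\tilde\eta$ gives $\tilde\Sigma_\tau=-\bar T_\tau+O(\eta_2)$.

Let $E_0(J)$ be the fixed point of the contraction $E\mapsto a_\sigma-\tilde\Sigma_\sigma(E,J)$. It is 2-Lipschitz in $J$. At $x=(E_0(J),J)$, both $d_\tau$ and

$$y_\tau:=a_\tau-E_0-\tilde\Sigma_\tau$$

are $CL^{-1/2}$-perturbed families, and $y_\sigma=0$. By Lemma 5, w.h.p. the first two inequalities in (11) are strict at $(x,\eta_0)$, and

$$\frac{\lambda^2}D\sum_{\tau\in\mathcal P}\frac1{y_\tau^2+\eta_0^2}=\int\frac{d\nu(y)}{y^2+L^2}\le L^{-3/4}. \tag{12}$$

At $E_0+i\tilde\eta$ we have $\operatorname{Re}(1/g_\tau)=y_\tau$ and $|\operatorname{Im}(1/g_\tau)|\ge\eta_0$, so (9) gives $\theta\le CL^{-3/4}$. All three inequalities in (11) are thus strict at $(x,\tilde\eta)$. If $\tilde\eta>\eta_0$, a slightly smaller $\eta$ would be admissible at $x$, contrary to the definition. Therefore $\tilde\eta=\eta_0$ w.h.p.

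We now determine $g_\tau$. The function

$$\mathcal S(\zeta)=\int\Big[\frac1{y-\zeta}-\frac y{y^2+L^2}\Big]d\nu(y)$$

maps the upper half-plane to itself. Its integrand has Lebesgue integral $i\pi$ and $L^1$ norm $O(\ln L)$, so Lemma 7 gives $\mathcal S(\zeta)-i\pi\ell\to0$ in probability.

By a subsequence argument, it suffices to treat deterministic sequences $J$ with the following properties. The preceding bounds hold. The numbers $\ell^O,\ell^{O^2},\ell$ converge, the last to a positive limit. The function $\mathcal S$ tends to $i\pi\ell$ locally uniformly. The error in Lemma 7 tends to zero for the observables $1,O,O^2$ and all $f(y)=(y-\omega)^{-1}(y-\omega')^{-1}$ with nonreal $\omega,\omega'$. By equicontinuity, countably many test functions suffice for this.

Let $z_0=E_0+i\eta_0$ and $z=E_0+\gamma_0\zeta$, with $|\operatorname{Re}\zeta|\le1\le\operatorname{Im}\zeta\le L$. At $z$ the bounds on $\alpha$ and $\Lambda$ lose only powers of $L$. Put

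$$\omega=\zeta+\frac{m(z)-\operatorname{Re}m(z_0)}\rho,\qquad\text{so that}\quad\operatorname{Im}\omega=(1+\theta)\operatorname{Im}\zeta .$$

Suppose $\theta(z)\le\theta_*$. The resolvent identity turns (10) with $O=1$ into

$$\Sigma_\tau-\Sigma_\tau'=\lambda^2(m-m')+O(N^{-1/2}|z-z'|).$$

Averaging the choices $z'=z_0$ and $z'=\bar z_0$ gives

$$\frac1{\gamma_0g_\tau(z)}=\frac{y_\tau}{\gamma_0}-\omega+O(LN^{-1/2}),\qquad\tau\in\mathcal P. \tag{13}$$

Insert this into $\omega-\zeta=\Omega^{-1}\sum_\tau[g_\tau(z)-\operatorname{Re}g_\tau(z_0)]$. The errors in (13) contribute $O(LN^{-1/2})$, because $\gamma_0\Omega^{-1}\sum_\tau|g_\tau|^2\le\theta$. The terms with $\tau\notin\mathcal P$ contribute $O(L/N)$, by the resolvent identity and (9). At $z_0$ we have $\omega=iL(1+O(L^{-3/4}))$, and replacing it by $iL$ costs $O(L^{-1/2})$ by (12). Thus

$$\omega=\zeta+\mathcal S(\omega)+o(1),\qquad\theta(z)\le C\,\frac{\operatorname{Im}\mathcal S(\omega)}{\operatorname{Im}\omega}+o(1), \tag{14}$$

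where the second relation follows from (9) and (13).

Let $K_0$ be a large constant. If $\operatorname{Im}\omega\ge\max(K_0,|\operatorname{Re}\omega|)$, the Schwarz–Pick lemma gives $|\mathcal S(\omega)|\le C|\mathcal S(iK_0)|\operatorname{Im}\omega/K_0$. On the rectangle $|\operatorname{Re}\zeta|\le1$, $K_0\le\operatorname{Im}\zeta\le L$, the conditions $\theta\le\theta_*$ and $|\omega-\zeta|\le\frac12\operatorname{Im}\zeta$ therefore imply their own strict versions, by (14). They hold at $\zeta=iL$, hence on the whole rectangle by continuity.

It follows that $\omega\to\zeta+i\pi\ell$ on the open set $\mathcal U=\{|\operatorname{Re}\zeta|<1,\ K_0<\operatorname{Im}\zeta<K_0+1\}$. The conjugate statement holds on its mirror image $\mathcal U^*$. For $\zeta,\zeta'\in\mathcal U\cup\mathcal U^*$, equations (9), (13) and Lemma 7 give

$$\gamma_0g_\sigma\to-\frac1\omega=\int\frac{\mathfrak c(x)\,dx}{x-\zeta},\qquad b_0^O\to\ell^O\int\frac{dy}{(y-\omega)(y-\omega')}. \tag{15}$$

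Here $\mathfrak c$ is the Cauchy density of half-width $\pi\ell$, and $\omega,\omega',\ell,\ell^O$ now denote the limits. Since $s>s_R$, Lemma 4 allows us to replace $G^\circ$ by $G$ at these points.

Put $\hat H=(H-E_0)/\gamma_0$ and $\tilde O=O-\langle O\rangle_{\mathcal M}$. Then $\ell^{\tilde O}=0$, so $b^{\tilde O}\to0$. For $f_1(x)=1/(x-\zeta)$ and $f_2(x)=1/(x-\zeta')$, Lemma 6(b,c) gives, in probability,

$$\langle\sigma|f_1(\hat H)|\sigma\rangle\to\int f_1\mathfrak c,\qquad\langle\sigma|f_1(\hat H)\tilde Of_2(\hat H)|\sigma\rangle-\tilde O(\sigma)\int f_1\mathfrak c\int f_2\mathfrak c\to0 .$$

These functions span a dense subspace of $C_0(\mathbb R)$. The first limit therefore proves the Cauchy law, and shows that $\bar E=E_0+o(\gamma)$. By the resulting tightness, the second limit extends to $f_{1,2}(x)=e^{\pm i\gamma_0tx}$, uniformly for bounded $\gamma_0t$. This is (3).

It remains to treat the eigenstates. Let $\hat E_n$ be the eigenvalues of $\hat H$. By Lemma 6(c) and the limit of $\theta$,

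$$\frac1{\Omega\gamma_0}\sum_n|\hat E_n-\zeta|^{-2}\to\frac{\pi\ell}{\operatorname{Im}\zeta},\qquad\zeta\in\mathcal U,$$

in probability. So the eigenvalue counting measure, divided by $\Omega\gamma_0=e^{N(2s-\ln2)+o(N)}$, converges vaguely to $\ell\,dx$.

Next let $\Pi=(\Omega\gamma_0)^{-1}\mathbb E\sum_{n,n'}|\langle\psi_n|\tilde O|\psi_{n'}\rangle|^2\delta_{(\hat E_n,\hat E_{n'})}$. By (10) and (15),

$$\iint\frac{d\Pi}{(x-\zeta)(x'-\zeta')}=\frac{\lambda^2}D\,\mathbb E\operatorname{Tr}G\tilde OG'\tilde O\to\ell^{\tilde O^2}\int\frac{dy}{(y-\omega)(y-\omega')}.$$

The measures $d\Pi/((x+i)(x'+i))$ have bounded total variation, by Cauchy–Schwarz and the bound on $\theta$. The functions $(x+i)/(x-\zeta)$ span a dense subspace of $C(\mathbb R\cup\{\infty\})$. Hence $\Pi$ converges vaguely to $\ell^{\tilde O^2}(\mathfrak c*\mathfrak c)(x-x')\,dx\,dx'$. This limit gives no mass to the diagonal, so for each fixed $K'$,

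$$\mathbb E\sum_{|\hat E_n|\le K'}\langle\psi_n|\tilde O|\psi_n\rangle^2=o(\Omega\gamma_0).$$

This completes the proof of (iii).

*Proof of Theorem 2: lifetime.*—Define the increasing function

$$\Psi(\eta)=\frac\eta\pi\int|G_{\sigma\sigma}(E+i\eta)|^2dE=\iint\frac{4\eta^2\,d\mu(x)\,d\mu(x')}{(x-x')^2+4\eta^2}=2\eta\int_0^\infty e^{-2\eta t}p(t)\,dt .$$

Then $t^{-1}\int_0^tp\le e\,\Psi(1/(2t))$. If $s>s_R$, both parts of (ii) follow from the Cauchy law in (iii). From now on assume $s_R>\max(s,\frac12\ln2)$, and take $\varepsilon$ small.

For the first limit, set $\eta=\rho_Re^{\varepsilon N/2}$. Lemma 5 shows that (7) applies at $E_*$ w.h.p. Together with Lemma 4, it gives $\eta G_{\sigma\sigma}(E_*+i\eta)\to i$. Thus $\mu([E_*-\eta,E_*+\eta])\to1$. Since $\eta t_-\to0$, the first limit follows.

For the second limit, we show that a sharp spectral line cannot survive the addition of a few resonant sites. Fix $J\in\mathcal K$. Condition each $v_\xi$ on $|v_\xi|\le CN$ with $C$ large, which changes probabilities by $o(1)$.

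Let $\chi(v)=N^{-1}\chi_0(v/N)$, where $\chi_0$ is a smooth probability density supported in $[u-\delta,u+\delta]$ with $\chi_0(u)>0$. Choose $q_*$ with $\rho_R\prec q_*\prec\rho_R$ such that $2q_*\chi$ lies below the density of $v_\xi$, and write that density as $(1-q_*)\chi'+q_*\chi$. Under $\mathbb E_r$, each site is independently *marked* with probability $r$. It takes its value from $\chi$ if marked, and from $\chi'$ otherwise. The true law is $r=q_*$, and

$$\frac d{dr}\mathbb E_rF=\frac{\mathbb E_r\mathcal LF}{1-r},\qquad\mathcal LF=\sum_{\xi\text{ unmarked}}\int\big(F|_{v_\xi=v}-F\big)\chi(v)\,dv. \tag{16}$$

Changing $v_\xi$ by $\Delta=v-v_\xi$ changes $G$ by $-\mathsf t\,G|\xi\rangle\langle\xi|G$, where

$$\mathsf t=\frac\Delta{1+\Delta G_{\xi\xi}}=\Delta+\frac{\Delta^2}{-1/G_{\xi\xi}-\Delta}. \tag{17}$$

Since $\chi_0$ is smooth, $\bar{\mathsf t}_\xi(z)=\int\mathsf t\chi\,dv$ is analytic and bounded by $CN$ in the upper half-plane. Put

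$$k_\xi=-\operatorname{Im}\bar{\mathsf t}_\xi=\operatorname{Im}G_{\xi\xi}\int|\mathsf t|^2\chi\,dv\ge0 .$$

Expand the square in $\Psi$, and evaluate the linear term by residues. This gives $\mathcal L\Psi(\eta)=I_1+I_2$, where, with sums over unmarked sites,

$$I_1=-4\eta\int d\mu(x)\operatorname{Im}\sum_\xi(\bar{\mathsf t}_\xi G_{\sigma\xi}^2)(x+2i\eta),\qquad I_2=\frac1\pi\int dE\sum_\xi\Big(k_\xi\frac{|G_{\sigma\xi}|^4}{\|G\xi\|^2}\Big)(E+i\eta).$$

In particular, $|\mathcal L\Psi(\eta)|\le CN/\eta$.

Take constants $K,M\ge2$, and let $\eta\in[q_*e^{-\delta N},q_*]$. Put $\mathcal D=\Psi(K\eta)-\Psi(\eta)\ge0$, and define the real vector $\psi_x=1(|H-x|\le\eta)\sigma$. With $y=(x-x')/\eta$, the kernel of $\mathcal D$ is at least $c\min(y^2,y^{-2})$. The spectral theorem therefore gives

$$\int d\mu(x)\,\sup_z\,\eta^2\Big\|G(z)\sigma-\frac{\psi_x}{x-z}\Big\|^2\le C_M\mathcal D, \tag{18}$$

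where the supremum is over $|\operatorname{Re}z-x|\le M\eta$ and $\operatorname{Im}z\in\{\eta,2\eta\}$. Hence

$$I_1\le-\frac1\eta\int d\mu(x)\sum_\xi k_\xi(x+2i\eta)\psi_x(\xi)^2+\frac{C_MN}\eta\mathcal D^{1/2}.$$

To bound $I_2$, put $f_a(X)=|X|^2\min(1,a|X|^2)$. For every $a>0$,

$$|f_a(X)-f_a(X')|\le4|X-X'|(|X|+|X'|).$$

The summand of $I_2$ is $k_\xi f_a(G_{\sigma\xi})$ with $a=\|G\xi\|^{-2}$. Replace $G\sigma$ by $X=G\,1(|H-E|\le M\eta)\sigma$. Since $\int\|G\sigma-X\|^2dE\le2/(M\eta)$, this costs at most $CNM^{-1/2}/\eta$.

Let $\mu_E=\mu([E-M\eta,E+M\eta])$. We have $|X_\xi|^2\le\mu_E\|G\xi\|^2$, and $\|G\xi\|\ge c/N$ whenever $X\ne0$. Therefore

$$f_a(X_\xi)\le\mu_Ef_{N^3}(X_\xi)+C|X_\xi|^2/N .$$

Replace $X$ by $G\sigma$ again, write $\mu_E$ as an integral over $x$, and apply (18). The remaining integral over $E$ is bounded by the Poisson formula

$$\frac1\pi\int\frac{k_\xi(E+i\eta)\,dE}{(x-E)^2+\eta^2}=\frac{k_\xi(x+2i\eta)}\eta .$$

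Adding $I_1$, we obtain

$$\mathcal L\Psi(\eta)\le-\frac1\eta\int d\mu(x)\sum_\xi k_\xi(x+2i\eta)\,\psi_x(\xi)^2\Big(1-\frac{N^3\psi_x(\xi)^2}{\eta^2}\Big)_++\frac N\eta\big(CM^{-1/2}+C_M\mathcal D^{1/2}+o(1)\big). \tag{19}$$

**Lemma 8.** *W.h.p., uniformly in $r\le q_*$, the following holds for all $|x-a_\sigma|\le N^{2/3}$: all but $o(D)$ sites are unmarked and have $k_\xi(x+2i\eta)\ge cN$.*

These values of $x$ carry $\mu$-mass $1-o(1)$, because $\|V\sigma\|^2=O(N)$ w.h.p. The last factor in the sum (19) is at least $1/2$ except at $2N^3/\eta^2$ sites. This number is $o(D)$ precisely because $s_R>\frac12\ln2$.

The vector $\sigma$ has constant modulus in the $x$ basis. After $o(D)$ sites are deleted, $\psi_x$ thus still has norm at least $\langle\sigma|\psi_x\rangle-o(1)=\mu([x-\eta,x+\eta])-o(1)$. Partitioning the line into intervals of length $\eta$ shows that $\int\mu([x-\eta,x+\eta])\,d\mu(x)\ge c\Psi(\eta)$. Hence (16) and (19) yield

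$$\frac\eta N\frac d{dr}\mathbb E_r\mathcal D\ge c\,(\mathbb E_r\Psi(\eta))^2-\frac CK-\frac C{\sqrt M}-C_M(\mathbb E_r\mathcal D)^{1/2}-o(1). \tag{20}$$

Suppose that $\mathbb E\Psi(q_*e^{-\delta N})\ge\epsilon>0$ along a subsequence. Choose $K$ and $M$ large in terms of $\epsilon$. Our range of $\eta$ contains order $N$ scales of ratio $K$, and $\Psi\le1$, so one of them has $\mathbb E_{q_*}\mathcal D=o(1)$.

On the interval $q_*-r_0\eta/N\le r\le q_*$, both $\mathbb E_r\mathcal D$ and $\mathbb E_r\Psi(\eta)$ vary by at most $Cr_0$. For a small constant $r_0$, the right-hand side of (20) is thus at least $c\epsilon^2/2$ throughout this interval. Integrating backwards from $q_*$ makes $\mathbb E_r\mathcal D$ negative, which is impossible. So $\mathbb E\Psi(q_*e^{-\delta N})\to0$. For small $\delta$ we have $1/t_+\le q_*e^{-\delta N}$, and (ii) follows. ∎

*Proof of Theorem 1.*—Splitting the Gaussian couplings, we write the SK Hamiltonian in the form (4), with $h$ an independent SK Hamiltonian multiplied by $\sqrt{(N-3)/(N-1)}$. First-moment bounds give (A1) almost surely.

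The joint law of $(h,J,\sigma)$ has density $e^{-\beta J\cdot n_\sigma}/\langle e^{-\beta J\cdot n_\tau}\rangle_h$ with respect to the law under which $\sigma$ is drawn from the Gibbs measure of $h$, independently of $J$. By Jensen's inequality, this density has second moment at most $e^{8\beta^2}$. It therefore suffices to work under the latter law. Differentiability of $\varphi$ gives $h(\sigma)/N\to u$.

Let $\pi_k$ be the Gibbs weight of $\{k\le h<k+1\}$, and let $k_\sigma$ label the interval containing $h(\sigma)$. There are $O(N)$ occupied intervals, so $\pi_{k_\sigma}\ge N^{-2}$ w.h.p. This gives $\Omega=e^{Ns+o(N)}$.

Each ratio $\pi_{k_\sigma+j}/\pi_{k_\sigma}$ has mean at most one. Hence $\sum_j(1+j^2)^{-1}\pi_{k_\sigma+j}/\pi_{k_\sigma}$ is bounded in probability. Interval $k_\sigma+j$ contains at most $e^{\beta(j+1)}\Omega\,\pi_{k_\sigma+j}/\pi_{k_\sigma}$ configurations. So (A2) holds with probability arbitrarily close to one when $C_0$ is large. Theorem 2, applied conditionally on $(h,\sigma)$, completes the proof. ∎

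*Discussion.*—The threshold has a simple meaning. Two resonant states are coupled with amplitude about $2^{-N/2}$, and their level spacing is about $e^{-NS}$. This is the resonance count of the Rosenzweig–Porter model [4]. Our theorems show that it remains exact for strongly correlated classical levels and a transverse term of extensive norm.

The region in which the free energy of [10] is classical therefore contains two dynamical phases. Above the threshold, (3) says that the system loses its memory at the single rate $\gamma$ and reaches the full microcanonical average, even below the glass transition. Below the threshold, it retains its initial configuration, up to a global flip, for all times.

Some questions remain. We have not treated the line $S=\frac12\ln2$, or the line $s=s_R$ above it. The relaxation law is proved on the time scale $1/\gamma$, and eigenstate thermalization is proved for most states in the line width, not for all. When $s_R>\max(s,\frac12\ln 2)$ we control the survival probability but not the final state. Finally, $R^x$ is nonlocal, and our proofs do not cover a uniform transverse field.

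## End Matter

### Gaussian tools and proof of Lemma 3

Let $P'$ project onto $\{h\le-\delta N/4\}\cup\mathcal B$, which contains $\mathcal P$. By (A1), $P'(V^\circ)^2P'$ is a sum of independent positive matrices of norm at most $e^{-cN}$, and its mean is at most $\lambda^2$. The matrix Chernoff inequality [15] gives $\|V^\circ P'\|\le2\lambda$, except with probability $\exp(-e^{cN})$.

On the exceptional event we multiply $V^\circ$ by $2\lambda/\|V^\circ P'\|$. All quantities below and their gradients are at most $e^{CN}$. This event is therefore negligible in moments of order $O(N)$, and we ignore it when differentiating.

We use three tools.

First, $v^\circ_\xi=\lambda f(\mathsf g_\xi)$, where the $\mathsf g_\xi$ are standard Gaussian and $f$ is the increasing transport map. Since $|f(\mathsf g)|\le|\mathsf g|$, we have $0\le f'\le1$. Also $\mathbb E(1-f')=\mathbb E\,\mathsf g(\mathsf g-f(\mathsf g))\le e^{-cN}$. Pisier's inequality [16] states that $\mathbb E\phi(F-\mathbb EF)\le\mathbb E\phi(\frac\pi2\nabla F(\mathsf g)\cdot\mathsf g')$ for convex $\phi$ and an independent copy $\mathsf g'$. With $\partial_\xi=\partial/\partial v^\circ_\xi$, it yields

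$$\|F-\mathbb EF\|_{L^k}\le C\lambda\sqrt k\,\Big\|\Big(\sum_\xi|\partial_\xi F|^2\Big)^{1/2}\Big\|_{L^k},\qquad k\ge2. \tag{21}$$

This holds for scalar $F$, and for $\ell^4$-valued $F$ with the square function taken entrywise. By the bound on Gaussian matrix series [15], it holds for $D\times D$ matrices in operator norm, with $\sqrt{k+N}$ in place of $\sqrt k$ and $|\partial F|^2=\partial F^*\partial F+\partial F\partial F^*$.

Second, conjugation by products of Pauli $z$ matrices fixes $A$ and $P$, preserves the law of $V^\circ$, and permutes the $x$ basis transitively. Thus $\mathbb EG^\circ,\mathbb ER,\mathbb E\Phi,\mathbb ET$ are $z$-diagonal, and $\mathbb E\Phi=P$. Suppose that a field $Z_\xi\ge0$ and a symmetric kernel $K_{\xi\xi'}\ge0$ are covariant under these maps, and that the row sums of $K$ are at most $a$. The Schur test and averaging over $\xi$ give

$$\Big\|\sum_{\xi'}K_{\xi\xi'}Z_{\xi'}\Big\|_{L^k}\le a\|Z_\xi\|_{L^k}. \tag{22}$$

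Third, we take $k=cN$ with $c$ as small as needed. For variables bounded by $e^{CN}$, failure of an overwhelming event then contributes less than $e^{-100N}$ to the $L^k$ norm. Conversely, an $L^k$ bound holds overwhelmingly after multiplication by $e^{\delta N/2}$, simultaneously for $e^{CN}$ variables.

(a) Split a unit vector in the range of $P^\perp$ as $\psi_1+\psi_2$, according to $P'$ and its complement. The quadratic form of $h$ is at least $(u+\delta)N\|\psi_1\|^2-\delta N/4$. That of $V^\circ$ is at least $(u+\delta)N\|\psi_2\|^2-6\lambda$. This proves the lower bound, and the norm bounds follow.

A variation $Z$ of $H^\circ-z$ changes $R$, $\Phi$ and $\mathcal G^{-1}$ to first order by $-RZR$, $-RZ\Phi$ and $\Phi^{\mathsf T}Z\Phi$. For $z$-diagonal $Z$, the change of $T$ is $(\Phi-P)^{\mathsf T}Z(\Phi-P)$, which has norm at most $C\|Z\|/N$.

(b) Use $R=(-P^\perp+RH^\circ P^\perp)/E$ in $\bar T_\tau=-\mathbb E\langle\tau|V^\circ RV^\circ|\tau\rangle$. We have $\mathbb E\|PV^\circ\tau\|^2\le e^{-cN}$, so the first term gives $\lambda^2/E+o(1)$. The second is at most $CN^{-3/2}\mathbb E\|H^\circ P^\perp V^\circ\tau\|$. This is $o(1)$, because $\mathbb E\|AV^\circ\tau\|^2\le C\lambda^2\operatorname{Tr}A^2/D=o(N^3)$ by (A1), and $\mathbb E\|(V^\circ)^2\tau\|^2\le CN^2$.

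(c) The field $U_\xi=\sqrt D\langle\xi|\Phi|\tau\rangle$ satisfies $|\mathbb EU_\xi|=1$ and $\partial_{\xi'}U_\xi=-R_{\xi\xi'}U_{\xi'}$. By (21) and (22),

$$\|U_\xi\|_{L^k}\le1+C\sqrt{k/N}\,\|U_\xi\|_{L^k}+o(1).$$

Thus $\|U_\xi\|_{L^k}\le3$, and $U_*=\max_{\xi,\tau}|U_\xi|$ has $L^k$ norm at most $3\cdot4^{N/k}\le C$.

The square functions of the entries of $\Phi$ and $T$ are at most $CU_*D^{-1/2}$. The derivative of $W^{1/2}TW^{1/2}$ is $\phi_\xi\phi_\xi^{\mathsf T}$ with $\phi_\xi=W^{1/2}\Phi^{\mathsf T}\xi$. Here $\|\phi_\xi\|^2\le U_*^2\operatorname{Tr}W/D$ and $\|\sum_\xi\phi_\xi\phi_\xi^*\|\le2\|W\|$. Now apply (21). ∎

### Proof of Lemma 4

Fix $V^\circ$, and raise the probability $r$ that a site is deep from $0$ to $q$. Formulas (16) and (17) apply, with $\chi$ the law of a deep value. We have $|\operatorname{Im}(1/G_{\xi\xi})|\ge\eta$, and both $\sup\Delta^2\chi$ and $\int\Delta^2\chi$ are at most $CN^2$. Hence $|\bar{\mathsf t}_\xi|\le CN^2\ln(e/\eta)\le CN^3$.

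It follows that $\frac d{dr}\mathbb E_rG=-\mathbb E_r[GZG]$ for a matrix $Z$ with $\|Z\|\le CN^3$. So $\|\mathbb E_qG-G^\circ\|\le CN^3q/\eta^2$. The expression

$$(G-G^\circ)^*(G-G^\circ)=\frac{\operatorname{Im}G+\operatorname{Im}G^\circ}{\operatorname{Im}z}-2\operatorname{Re}(G^{\circ*}G)$$

is affine in $G$ and vanishes at $G=G^\circ$. This proves the first bound.

The $r$-derivatives of its mean trace and of $\mathbb E_r\|G\|_{\rm HS}^2$ are both at most $CN^3\eta^{-1}\mathbb E_r\|G\|_{\rm HS}^2$. Gronwall's inequality gives the second bound. ∎

### Proofs of Lemmas 5 and 7

For at most five pairwise far configurations, the Gram matrix of the vectors $n_\tau$ is at least $c$. Up to $O(1/N)$, it is the Gram matrix of the tensor squares of the coordinate functions in $L^2(\pi)$, where $\pi$ is the empirical law of the spins of these configurations at one site. By compactness in $\pi$, it suffices to prove linear independence.

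Any three pairwise nonparallel $\pm1$-valued functions are linearly independent. Select one of the functions and divide the others into two groups of at most two. For each group there is a linear functional that vanishes on it but not on the selected function. The tensor product of the two functionals isolates the selected tensor square. This is the usual Kruskal-rank argument.

Put $\Delta_\tau=h(\tau)-h(\sigma)$. Let $\sigma,\tau_1,\dots,\tau_l$ be pairwise far, with $l\le4$. Then $(J\cdot(n_{\tau_i}-n_\sigma))_i$ has a uniformly nondegenerate Gaussian density $\phi$. Condition on the component of $J$ orthogonal to these $l$ vectors. Adding $(r_{\tau_i})_i$ is a bi-Lipschitz change of variables with displacement $O(\epsilon)$ and Jacobian $1+O(\epsilon)$. Hence

$$(y_{\tau_i}-\Delta_{\tau_i})_i\ \text{ has density }\ \phi(y)+O(\epsilon e^{-c|y|^2}). \tag{23}$$

Also, $\sum_\tau e^{-c\Delta_\tau^2}\le C\Omega$ by (A2).

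*Lemma 5.* For $\tau\notin\mathcal B$, (23) gives $\mathbb E_Jw_\tau\le CN$ and $\mathbb E_Jw_\tau^2\le Ce^{-c\Delta_\tau^2}/\eta+1$. For $\tau\in\mathcal B$ use $w_\tau\le1/\eta$. This proves the first and last bounds.

Since $\eta^2\Lambda=\|w\xi\|_4^4$ in the $x$ basis, the triangle inequality lets us treat $\mathcal B$ and its complement separately. The former gives the term $(D\eta^2)^{-3}$. In the latter, there are at most $|\mathcal P|^3$ pairwise far quadruples, each of mean at most $CN^4$ by (23). If $\tau_1$ and $\tau_2$ are near, then $\tau_1\tau_2=\tau_3\tau_4$ takes at most $e^{\delta N}$ values. By Cauchy–Schwarz, these quadruples sum to at most $e^{\delta N}(\sum w_\tau^2)^2\le e^{\delta N}D^2\alpha^2$. Other near pairs are treated identically, and Markov's inequality finishes the proof. ∎

*Lemma 7.* The total mass of $\nu$ is $\prec1/\gamma_0$, so we may cut $f$ off at $|y|=1/(N\gamma_0)$. Since $\Omega\gamma_0\ge D\rho^2$ is exponentially large, we may also omit $\tau\in\mathcal B$. The remaining difference is $\Omega^{-1}\sum_\tau O(\tau)Z_\tau$, where

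$$Z_\tau=\gamma_0^{-1}f(y_\tau/\gamma_0)-\tfrac N2\,1(|a_\tau-a_\sigma|\le1/N)\int f .$$

We compute its second moment, as for occupation densities of Gaussian processes [17]. For far $\tau,\tau'$, apply (23) to the four terms of $\mathbb E_JZ_\tau\bar Z_{\tau'}$. Their leading parts equal $\pm|\int f|^2\phi(-\Delta_\tau,-\Delta_{\tau'})$ and cancel. The remainder is at most $C\epsilon\|f\|_1^2e^{-c\Delta_\tau^2-c\Delta_{\tau'}^2}$. Near pairs contribute $\prec1/(\Omega\gamma_0)$ to the second moment. This proves the estimate. Formula (23) also shows that $\ell$ is bounded in probability.

For the lower bound on $\ell$ we use a covering fact: at most $e^{2\delta N}$ configurations have $n_\tau$ within distance $c_1=\sqrt\kappa/4$ of a given subspace of dimension at most $\sqrt N+2$. Indeed, the unit ball of the subspace is covered by $e^{o(N)}$ balls of radius $c_1$, and configurations assigned to the same ball are mutually near.

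Let $\langle\cdot\rangle$ denote the average over the $\Omega$ configurations with $|\Delta_\tau|\le1$. Let $\mathcal W$ be spanned by $n_\sigma$ and the top $\lfloor\sqrt N\rfloor$ eigenvectors of $\langle n_\tau n_\tau^{\mathsf T}\rangle$. The components $n_\tau^\perp$ orthogonal to $\mathcal W$ satisfy $\langle\langle(n_\tau^\perp\cdot n_{\tau'}^\perp)^2\rangle\rangle\le N^{-1/2}$. Consider

$$\ell'=\tfrac N2\big\langle1(|n_\tau^\perp|>c_1)\,1(|a_\tau-a_\sigma|\le1/N)\big\rangle\le\ell,$$

and condition on the projection $J_{\mathcal W}$ of $J$.

By the covering fact, all but an exponentially small fraction of pairs have a uniformly nondegenerate conditional covariance. For these pairs, the joint density differs from the product of its marginals by $O(|n_\tau^\perp\cdot n_{\tau'}^\perp|)$. So the conditional variance of $\ell'$ is $o(1)$. By Jensen's inequality, its conditional mean is at least

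$$c\exp\big(-C\langle(J_{\mathcal W}\cdot(n_\tau-n_\sigma))^2\rangle\big)-o(1).$$

The average in the exponent has mean at most $4$. Hence $1/\ell$ is bounded in probability. ∎

### Proof of Lemma 6

We write $G$ for $G^\circ$, and take all $\ell^p$ norms in the $x$ basis. By conjugation we may take $\operatorname{Im}z>0$ in the bounds on a single resolvent.

*Step 1: an $\ell^2\to\ell^4$ bound.* Choose $\eta_1\ge\eta$ with $\eta_1\prec\eta$ and $\alpha(x,\eta_1)\le e^{-4\delta N}$. Let $G_1$, $R$ and $F=G_1-R$ be evaluated at $z_1=E+i\eta_1$.

By (5), (7) and Lemma 3(c), overwhelmingly $|F_{\xi\xi}|\le2e^{-2\delta N}\eta_1$. Thus

$$\max_\xi\|G_1\xi\|^2=\max_\xi\operatorname{Im}(G_1)_{\xi\xi}/\eta_1\le C/N^2 .$$

Likewise, $|F_{\tau\tau}|\le2w_\tau$ on $\mathcal P$ and $|F_{\tau\tau}|\prec\eta$ elsewhere. Since $\mathbb EF$ is diagonal and $\eta^2\le\vartheta$,

$$\|\mathbb EF\xi\|_4\prec(\Lambda\eta^2)^{1/4}+\eta\prec\vartheta^{1/4}\eta^{1/2}.$$

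We have $\partial_{\xi'}F=-F|\xi'\rangle\langle\xi'|G_1-R|\xi'\rangle\langle\xi'|F$. By Minkowski's inequality and the Schur test, the squared $\ell^4$ norm of the square function of $F\xi$ is at most

$$2\sum_{\xi'}|(G_1)_{\xi\xi'}|^2\|F\xi'\|_4^2+2\|R\|^2\|F\xi\|_4^2 .$$

By (21) and (22), the $L^k$ norm of the fluctuation of $F\xi$ is at most $C\sqrt{k/N}$ times that of $F\xi$, up to a negligible term. It can be absorbed, so overwhelmingly $\max_\xi\|F\xi\|_4\prec\vartheta^{1/4}\eta^{1/2}$.

Since $F$ is symmetric, this bounds both $\|F\|_{1\to4}$ and $\|F\|_{4/3\to\infty}$, and hence $\|F\|_{8/7\to8}$ by interpolation. Also $\|\operatorname{Im}R\|\le\eta_1$. Therefore

$$\|G_1\|_{2\to8}^2=\eta_1^{-1}\|\operatorname{Im}G_1\|_{8/7\to8}\prec\vartheta^{1/4}\eta^{-1/2}.$$

Now $G=G_1(H^\circ-z_1)G$ and $\|(H^\circ-z_1)G\|\prec1$. Interpolate with $\|G\|\le1/\eta$, and use $G-R=F+(z-z_1)GG_1$. Overwhelmingly, for all $\xi$,

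$$\|G\|_{2\to4}\prec\vartheta^{1/12}\eta^{-1/2},\qquad\|(G-R)\xi\|_4\prec\vartheta^{1/12}\eta^{1/2},\qquad\|G\xi\|\prec1. \tag{24}$$

By Hölder's inequality, the gradients of $\eta G_{\sigma\sigma}$ and $\eta\eta'(GOG')_{\sigma\sigma}$ are $\prec\vartheta^{1/6}$. This proves the first two claims of (c).

*Step 2: concentration at one site.* Allow $G'$ to be built from a second Gaussian vector $\mathsf g^r$, having correlation $r\in[0,1]$ with $\mathsf g$. Put

$$X^O_\xi=\lambda^2(GOG')_{\xi\xi},\qquad X_\xi=\lambda^2\|G\xi\|^2,\qquad X'_\xi=\lambda^2\|G'\xi\|^2 .$$

Then $\mathbb EX_\xi=\theta\ge c/N$.

Differentiating the first resolvent in $X_\xi^O$ gives $-\lambda^2G_{\xi\xi'}(GOG')_{\xi'\xi}$. Split its first factor as $R+(G-R)$. By (24), the second part has $\ell^2$ norm $\prec\vartheta^{1/6}$ in $\xi'$. The first has norm at most $C(X'_\xi\sum_{\xi'}|R_{\xi\xi'}|^2X_{\xi'})^{1/2}$. The other resolvent is treated in the same way. Hence (21) and (22) give, for $2\le k\le cN$,

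$$\|X_\xi^O-\mathbb EX_\xi^O\|_{L^k}\le C\sqrt{k/N}\,\big(\|X_\xi\|_{L^k}\|X'_\xi\|_{L^k}\big)^{1/2}+e^{-cN}. \tag{25}$$

Taking $O=1$, $G'=G^*$ and $k=cN$ gives $\|X_\xi\|_{L^k}\le3\theta$. By Markov's inequality, $\max_\xi X_\xi\le C\theta$ except with probability $e^{-100N}$. Taking $k=2$ in (25) now gives $\operatorname{Var}X^O_\xi\le C/N$, which also completes (c).

*Step 3: self-energies.* The field $U_\xi=\sqrt DG_{\xi\tau}$ satisfies $|\mathbb EU_\xi|=|g_\tau|$, $\|U_\xi\|_{L^2}\ge c/N$ and $\partial_{\xi'}U_\xi=-G_{\xi\xi'}U_{\xi'}$. By (21), (22) and Step 2,

$$\|U_\xi-\mathbb EU_\xi\|_{L^4}\le C\sqrt\theta\,\|U_\xi\|_{L^4}.$$

For small $\theta_*$ it follows that

$$\|U_\xi\|_{L^4}\le2|g_\tau|,\qquad\mathbb E\|(G-g_\tau)\tau\|^2\le C\theta|g_\tau|^2. \tag{26}$$

A diagonal variation $Z$ of $A-z$ changes $g_\tau$ by

$$-\mathbb E(GZG)_{\tau\tau}=-g_\tau^2\big(Z_\tau+O(\theta\|Z\|)\big),$$

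since $\mathbb EG\tau=g_\tau\tau$. This is the derivative bound on $\Sigma_\tau$. The identity $P^\perp G=R+(\Phi-P)PG$ gives the first bound in (9), and (26) then gives the second.

*Step 4: the ladder equation.* Put $F_\tau^O(r)=\mathbb E(GOG')_{\tau\tau}$ and $b^O(r)=\mathbb EX_\xi^O=\lambda^2D^{-1}\sum_\tau F^O_\tau(r)$. At $r=0$ the two resolvents are independent, so $F_\tau^O(0)=O(\tau)g_\tau g_\tau'$. Gaussian interpolation, Step 2 and (26) give

$$\frac{dF_\tau^O}{dr}=\frac1D\sum_\xi\mathbb E\big[f'(\mathsf g_\xi)f'(\mathsf g^r_\xi)X_\xi^OU_\xi U'_\xi\big]=b^O(r)F_\tau^1(r)+O(N^{-1/2})|g_\tau g'_\tau| .$$

Summing over $\tau$ gives $db^O/dr=b^Ob^1+O(N^{-1/2})$, and $|b^1|\le\theta_*$. Solving these equations in turn, with errors $O(N^{-1/2})$, we find

$$b^O(r)\simeq\frac{b^O_0}{1-rb_0^1},\qquad\frac{F^1_\tau(r)}{g_\tau g'_\tau}\simeq\frac1{1-rb_0^1},\qquad\frac{F^O_\tau(r)}{g_\tau g'_\tau}\simeq O(\tau)+\frac{rb_0^O}{1-rb_0^1}.$$

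At $r=1$ this is (10). ∎

### Proof of Lemma 8

Under every $\mathbb E_r$, the nondeep values have their original law, and the deep values have a bounded density. Moreover, $|Q|\prec\rho_RD$ w.h.p. Condition on $Q$ and $V^\circ$.

An eigenvector of $H$ with $|E_n-uN|\le\delta N/8$ satisfies $P^\perp\psi=-R(V^\circ P+V-V^\circ)\psi$. So it has weight at least $c$ on $\mathcal P$ or on $Q$. Spectral averaging [18] gives $\mathbb E\langle\xi|1_I(H)|\xi\rangle\le C|I|$ for $\xi\in Q$. The mean number of eigenvalues in an interval $I$ of this range is thus at most $C(|\mathcal P|+|Q||I|)$.

Changing one deep value changes this number by at most one. By the bounded-differences inequality, it overwhelmingly exceeds its mean by at most $N|Q|^{1/2}$. We apply this to a grid of intervals of length $\rho_R^{1/2}$.

For $z=x+2i\eta$,

$$\frac1D\sum_\xi\Big|G_{\xi\xi}(z)+\frac1x\Big|\le\frac1D\sum_n\Big|\frac1{E_n-z}+\frac1x\Big| .$$

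Eigenvalues at distance at least $\delta N/4$ from $x$ contribute $o(1/N)$, because $\operatorname{Tr}H^2/D=o(N^2)$ w.h.p. By (6), those at distance between $\rho_R^{1/2}$ and $\delta N/4$ contribute $\prec\rho_R^{1/2}$. The remaining ones contribute

$$\prec\frac{\rho+\rho_R^{3/2}+(\rho_R/D)^{1/2}}{\rho_R},$$

which is exponentially small since $s_R>s\ge0$.

Hence all but $o(D)$ sites have $-1/G_{\xi\xi}=uN+o(N)$, have $v_\xi=o(N)$, and are unmarked. For these sites, (17) gives $k_\xi=\pi N(u^2\chi_0(u)+o(1))$. ∎
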